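\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Super-Efficient Exact Sampling\\ without Independence or Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Zig-Zag sampler with control variates is \emph{super-efficient}: once $n$ observations have been pre-processed, the cost of an essentially independent posterior draw does not grow with $n$. The argument for this uses independent observations and an asymptotically Gaussian posterior. We show that super-efficiency requires neither. We consider smooth models with known derivative bounds and a parameter in a compact box of fixed dimension. Cost is counted in real arithmetic, with roots of bounded-degree polynomials at unit cost. We construct a sampler that returns exact, independent draws in $O(1)$ expected operations each, even if the posterior is multimodal or concentrates near a singular set. Pre-processing takes $O(n)$ operations for independent observations in a bounded set. It takes $n$ times a power of $\log n$ for uniformly analytic finite hidden Markov models with transition probabilities bounded below. It takes $O(n^{1+\varepsilon})$, for any $\varepsilon>0$, for a class of state-space models with intractable likelihood, which includes stochastic volatility with observations of size $n^{o(1)}$. We also show that some forgetting in the hidden chain is needed, unless the clique problem is much easier than believed. The constants depend strongly on the dimension, so these are results about computational complexity.
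\end{abstract}

\noindent\emph{MSC:} Primary 65C60; secondary 65C05, 62F15, 62M05.

\noindent\emph{Keywords:} exact sampling, super-efficiency, hidden Markov model, state-space model, non-identifiability, semialgebraic set.

\section{Introduction}

With $n$ observations, a Markov chain Monte Carlo (MCMC) method that evaluates the likelihood at each step spends at least order $nk$ operations on $k$ effective samples. A conjugate model needs only order $n+k$. \citet{BFR} discovered that the second rate can be reached without conjugacy, by combining the Zig-Zag process with sub-sampling and control variates. They called this property \emph{super-efficiency}. \citet{ABR} supported their scaling argument with limit theorems, and \citet{Cornish} and \citet{Prado} developed Metropolis--Hastings counterparts. It is natural to ask which models admit a super-efficient sampler.

Two features of the model drive these results. First, the posterior contracts at rate $n^{-1/2}$ around a single point, at which the control variates are centred. \citet[Section 6.5]{BFR} give a two-parameter non-identifiable regression in which this fails and their sampler ceases to be super-efficient. Overfitted mixtures and neural networks lack such a point too. General limitations of sub-sampling are studied by \citet{JPS}.

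Second, the log-likelihood is a sum of cheap terms. This fails for hidden Markov models, and in a nonlinear state-space model the likelihood is an integral of dimension proportional to $n$. Particle marginal Metropolis--Hastings \citep{ADH} costs order $n^2$ per iteration under its usual tuning. Correlating the particles reduces the exponent \citep{DDP}, but every iteration still reads the whole series. Stochastic gradient and spectral sub-sampling methods \citep{MFF,Salomone} avoid this by targeting an approximation. The exact samplers of \citet{WL}, \citet{DDR} and \citet{Chan} draw the hidden states at a given value of the parameter.

This paper shows that both features can be dispensed with. Let the parameter range over a compact box of fixed dimension $d$, and let the model be smooth with known derivative bounds. In the cost model of Section~\ref{sec:notation}, we obtain $k$ exact, independent draws of the parameter at the following expected total costs.
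\begin{itemize}
\item $O(n+k)$ for every infinitely differentiable model of independent observations in a fixed bounded set (Theorem~\ref{thm:iid}).
\item $O(n\log^{5d}n+k)$ for finite hidden Markov models whose log-densities are uniformly analytic in the parameter and whose transition probabilities are bounded below (Theorem~\ref{thm:hmm}).
\item $O(n^{1+\varepsilon}+k)$, for any $\varepsilon>0$, for smooth state-space models whose hidden chain has fixed dimension and, given the data, has light tails and forgets its past geometrically (Theorem~\ref{thm:ssm}). This includes the stochastic volatility model whenever the observations have size $n^{o(1)}$.
\end{itemize}
The bounds hold for each data set satisfying these conditions. We assume nothing about identifiability, the number of modes, or correctness of the model. To our knowledge, no exact super-efficient sampler with nearly linear pre-processing was available for any of the three classes.

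The forgetting condition has the right form. If transition probabilities are at least $q$, our pre-processing bound has a factor $q^{-3d}$, so it remains $n^{1+o(1)}$ when $q=n^{-o(1)}$. Theorem~\ref{thm:hard} shows that a factor $q^{-o(d)}$ would let us find cliques of size $d$ in graphs with $N$ vertices in time $N^{o(d)}$.

Our method is a rejection sampler, and it does not sub-sample. It starts from the fact that derivatives of the log-likelihood of any fixed order are only of size $n$. We can therefore cut the parameter box into $n^{\varepsilon}$ cells, on each of which a polynomial of \emph{bounded} degree approximates the log-posterior to within $n^{-2}$. The difficulty is that these polynomials vary by powers of $n$ within a cell, so the mass lies in very thin sets of unknown shape. We show that such a set splits into polylogarithmically many curved pieces, each of which can be sampled in constant time. The data are then needed only to settle the rare acceptance decisions that the polynomial leaves open.

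Several ingredients are known. Polynomial summaries of a likelihood are used for approximate inference by \citet{HAB}, and interpolation of a hyperparameter posterior by \citet{RMC}. \citet{HB} use surrogates and rejection to study how many function evaluations are needed to sample a smooth Gibbs distribution. They point to efficient sampling of the surrogate as an obstacle, and this is the step addressed by Lemma~\ref{lem:pieces}. Deciding acceptance through successively sharper approximations is the series method \citep{Devroye}. Bounding derivatives of a hidden Markov likelihood through cumulants goes back to \citet{BRR}, and filtering by quadrature to \citet{Kitagawa} and earlier work. Log-concavity was used to prove filter stability by \citet{Whiteley}.

\subsection{Notation}\label{sec:notation}

After rescaling, the parameter $\xi$ lies in $\Xi=[0,1]^d$. The posterior density is
\[
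\pi(\xi)=e^{-\Psi(\xi)}/\mathcal I,\qquad \mathcal I=\int_\Xi e^{-\Psi(\xi)}\,d\xi .
\]
The data are $x^1,\dots,x^n$, with $n\ge2$. We write $\partial^\alpha$ for a partial derivative of order $|\alpha|$, $|z|$ for the Euclidean norm, and $\|Y\|_p=(\E|Y|^p)^{1/p}$. Constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, never depend on $n$ or on the data.

We work with exact real numbers, as is customary in random variate generation. The following each count as one operation: arithmetic, a comparison, $\exp$, $\log$, drawing a uniform variable, addressing a table (including rounding the index), and evaluating one prior, observation or transition density of the model. So does finding the real roots of a univariate polynomial of bounded degree. Remark~\ref{rem:roots} removes this last operation at the price of a logarithm. A \emph{constant-cost sampler} is one that, after deterministic pre-processing, returns independent draws with law exactly $\pi$ in $O(1)$ expected operations each. All bounds appearing in our assumptions are taken to be known to the algorithm.

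\section{The sampler}

In this section $\Psi$ is a general function, and implied constants depend only on $d$ and on a fixed integer $s\ge2$.

\begin{assumption}\label{ass:basic}
There are $B,T\ge1$ such that
\begin{itemize}
\item[(i)] $\Psi\in C^s(\Xi)$ and $|\partial^\alpha\Psi|\le B$ for $1\le|\alpha|\le s$;
\item[(ii)] given $\xi\in\Xi$ and $\eta\in(0,1]$, a deterministic routine returns $\Psi(\xi)$ with error at most $\eta$ in at most $T\eta^{-1/2}$ operations.
\end{itemize}
\end{assumption}

\subsection{Uniform points in thin sets}

A set is \emph{semialgebraic} if it is described by a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. We use two classical facts \citep{BPR}. First, a set described by a formula that also contains quantifiers over real variables is semialgebraic (Tarski--Seidenberg). Second, the one-dimensional fibres of a fixed semialgebraic set are unions of a uniformly bounded number of points and intervals.

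A fixed semialgebraic function $f$ can be evaluated in $O(1)$ operations. Indeed, let its graph be described by signs of polynomials $p_i(y,t)$. Then $f(y)$ is a root of some $p_i(y,\cdot)$ that is not identically zero, since otherwise all nearby values of $t$ would satisfy the description too. We list these roots and test each one.

\begin{lemma}\label{lem:pieces}
Fix a semialgebraic set $\mathcal S\subset\R^p\times\Xi$, and let $S=\{\xi:(a,\xi)\in\mathcal S\}$. Given $a\in\R^p$ and an integer $J\ge1$, we can compute in $O((J+1)^d)$ operations a partition of $S$, up to a null set, into at most $(J+1)^d$ pieces $A$ with weights $w_A>0$, such that the following hold.
\begin{itemize}
\item[(a)] For each piece there is a randomised procedure, using $O(1)$ operations, which either fails or returns a point. It returns a point in a Borel set $E$ with probability $\vol(E\cap A)/w_A$.
\item[(b)] $\sum_A w_A\le 2^d\vol(S)+(J+1)^d2^{-J}$.
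\end{itemize}
The implied constants depend on $\mathcal S$, but not on $a$ or $J$.
\end{lemma}

\begin{proof}
Put $I_j=(2^{-j-1},2^{-j}]$ for $0\le j<J$, and $I_J=(0,2^{-J}]$. Fix an index $(j_1,\dots,j_d)\in\{0,\dots,J\}^d$. Starting from $S_d=S$, define for $i=d,\dots,1$ and $y\in[0,1]^{i-1}$
\[
F_i(y)=\{t:(y,t)\in S_i\},\qquad f_i(y)=\text{length of }F_i(y),\qquad
S_{i-1}=\{y:f_i(y)\in I_{j_i}\}.
\]
The set $S_0$ is a single point or is empty. In the second case we discard the index. In the first we put
\[
A=\{\xi:(\xi_1,\dots,\xi_i)\in S_i\text{ for }i=1,\dots,d\},\qquad w_A=2^{-(j_1+\dots+j_d)} .
\]
A point $\xi\in S$ determines $j_d$ through $f_d(\xi_1,\dots,\xi_{d-1})$. This determines $S_{d-1}$, then $j_{d-1}$, and so on. The recursion breaks down only if $\xi_i$ lies in a fibre of length zero for some $i$, and by Fubini's theorem such points form a null set. So the pieces form a partition as claimed.

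Now treat $a$ and the endpoints of $I_{j_1},\dots,I_{j_d}$ as real variables, and suppose that $S_i$ is semialgebraic jointly in these variables and its coordinates. There is then a fixed $b$ for which the statement $f_i(y)=v$ is equivalent to the following: there exist $u_1\le u_1'\le\dots\le u_b\le u_b'$ such that $F_i(y)$ agrees with $\bigcup_l(u_l,u_l')$ away from these $2b$ points, and $v=\sum_l(u_l'-u_l)$. Hence $f_i$ is semialgebraic, and so is $S_{i-1}$. The same reasoning applies to the quantile function
\[
g_i(y,u)=\inf\{t\in[0,1]:F_i(y)\cap[0,t]\text{ has length at least }u\},\qquad 0<u<f_i(y).
\]
By induction, the $f_i$ and $g_i$ are $2d$ fixed semialgebraic functions, into which $a$ and the index enter only as arguments. They can be evaluated in $O(1)$ operations. In particular, each index is kept or discarded in $O(1)$ operations.

To sample from $A$, proceed through $i=1,\dots,d$, with $y=(\xi_1,\dots,\xi_{i-1})$. Draw $u$ uniformly on $(0,2^{-j_i})$. Fail if $u\ge f_i(y)$, and otherwise set $\xi_i=g_i(y,u)$. Given $y$, the new coordinate has sub-probability density $2^{j_i}$ on $F_i(y)$. This proves (a), and shows that the success probability is $\vol(A)/w_A$.

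If all $j_i<J$, each step succeeds with probability more than $1/2$, so $w_A\le2^d\vol(A)$. Otherwise $w_A\le2^{-J}$. Summing over the pieces gives (b).
\end{proof}

\subsection{Construction}\label{sec:construction}

Divide $\Xi$ into $m^d$ equal cubes, called cells. On each cell, interpolate $\Psi$ by a polynomial on the product grid with $s$ equally spaced nodes per axis. Let $P$ be the resulting piecewise polynomial. If the values at the nodes have error at most $\eta$, then on each closed cell
\begin{equation}\label{eq:interp}
|\Psi-P|\le 2^{sd+1}\,\frac{B\,(d/m)^s}{s!}+2^{sd}\eta .
\end{equation}
To see this, note that the $i$th univariate Lagrange polynomial is bounded by $\binom{s-1}{i}$. So interpolation has norm at most $2^{sd}$ for the supremum norm. It reproduces the Taylor polynomial of degree $s-1$, whose error is at most $B(d/m)^s/s!$.

Fix a tolerance $\delta\in(0,1]$. We use node values with error at most
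\[
\eta_0=2^{-sd-1}\delta ,
\]
and choose $m=O((B/\delta)^{1/s})$ so that \eqref{eq:interp} gives $|\Psi-P|\le\delta$. Let $p_*$ be the least of the minima of the cell polynomials over their closed cells. Each of these minima is a fixed semialgebraic function of the coefficients and the corners of the cell. Let $J\ge1$ be the least integer with
\begin{equation}\label{eq:J}
2^de^{-J}+m^d(J+1)^{d+1}2^{-J}\le e^{-3}(dB)^{-d}.
\end{equation}
Then $J=O(\log(2B/\delta))$. Split each cell into the \emph{bands}
\[
\{l\le P-p_*<l+1\}\quad(l=0,\dots,J-1),\qquad \{P-p_*\ge J\}\quad(l=J).
\]
Every band is a section of one of two fixed semialgebraic sets, the parameters being the coefficients, the corners and the thresholds. Apply Lemma~\ref{lem:pieces} to every band. For a piece $A$ of a band with index $l$, put
\[
\psi_A=p_*+l-1,\qquad W_A=w_Ae^{-\psi_A},\qquad W=\sum_AW_A .
\]
Thus $\Psi\ge\psi_A$ on $A$. Finally, store the probabilities $W_A/W$ in an alias table. Such a table is built in time linear in its length and is sampled in $O(1)$ operations \citep{Vose}. Draws are then produced by Algorithm~\ref{alg:main}.

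\begin{algorithm}[ht]
Input: the table of pieces, the surrogate $P$ and the tolerance $\delta$.\\
Output: one draw from $\pi$.
\begin{enumerate}
\item Choose a piece $A$ with probability $W_A/W$.
\item Run the procedure of Lemma~\ref{lem:pieces}(a). If it fails, go to Step 1.\\ Otherwise call its output $\xi$.
\item Set $Y=\psi_A-\log U$ with $U$ uniform on $(0,1)$.\\ Set $v=P(\xi)$ and $\eta=\delta$.
\item While $|Y-v|\le\eta$: replace $\eta$ by $\eta/4$,\\ and replace $v$ by a value of $\Psi(\xi)$ with error at most $\eta$.
\item If $v<Y$, return $\xi$. Otherwise go to Step 1.
\end{enumerate}
\caption{Exact sampling from the table}\label{alg:main}
\end{algorithm}

\subsection{Exactness and cost}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:basic} holds, and let $\delta\in(0,1]$. The table can be built from $O((B/\delta)^{d/s})$ values of $\Psi$ with error at most $\eta_0$, using
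\[
O\big((B/\delta)^{d/s}\log^{d+1}(2B/\delta)\big)
\]
further operations. Algorithm~\ref{alg:main} returns a point with law exactly $\pi$, at expected cost $O(1+T\sqrt\delta)$.
\end{theorem}

\begin{proof}
The pre-processing bound follows from the construction, which considers $m^d(J+1)^{d+1}$ candidate pieces.

Call each pass starting from Step 1 a \emph{trial}. Given $A$ and $\xi$, the variable $Y$ has density at most one, and the successive values of $v$ are deterministic. The $i$th evaluation in Step 4 therefore takes place with probability at most $2\delta4^{1-i}$. It costs at most $T\delta^{-1/2}2^i$. So the loop ends almost surely, and its evaluations have expected cost at most $8T\sqrt\delta$.

When the loop ends we have $|Y-v|>\eta\ge|\Psi(\xi)-v|$. Thus $\xi$ is accepted precisely when $\Psi(\xi)<Y$, which has probability $e^{\psi_A-\Psi(\xi)}$. A trial therefore returns a point in $E$ with probability
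\begin{equation}\label{eq:trial}
\sum_A\frac{W_A}{W}\,\frac1{w_A}\int_{E\cap A}e^{\psi_A-\Psi(\xi)}\,d\xi=\frac1W\int_Ee^{-\Psi(\xi)}\,d\xi .
\end{equation}
This proves exactness, and shows that the expected number of trials is $W/\mathcal I$.

It remains to bound this ratio. At a point where $p_*$ is attained we have $\Psi\le p_*+1$. Within distance $1/(dB)$ of that point in the maximum norm we have $\Psi\le p_*+2$. Hence
\begin{equation}\label{eq:mass}
\mathcal I\ge e^{-p_*-2}(dB)^{-d}.
\end{equation}
On a piece of a band with $l<J$ we have $\Psi\le\psi_A+3$. Lemma~\ref{lem:pieces}(b), followed by \eqref{eq:J} and \eqref{eq:mass}, gives
\[
W\le2^de^3\,\mathcal I+e^{1-p_*}\big(2^de^{-J}+m^d(J+1)^{d+1}2^{-J}\big)\le(2^de^3+1)\,\mathcal I .
\]
Wald's identity now gives the cost bound.
\end{proof}

In our applications $B$ and $T$ are bounded by powers of $n$ whose exponents do not grow with $s$. We take $\delta$ of order $T^{-2}$ and $s$ large. This gives a constant-cost sampler from $O(n^\varepsilon)$ values of $\Psi$.

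\begin{remark}\label{rem:roots}
Without root extraction, the expected cost is $O(\log(2B/\delta)+T\sqrt\delta)$. In Lemma~\ref{lem:pieces}, the fibre $F_i(y)$ has at most $b$ components and length at most $2^{-j_i}$. It thus meets at most $2b$ half-open dyadic intervals of length $2^{-j_i}$. By quantifier elimination, we can test whether it meets a given interval using $O(1)$ arithmetic operations and comparisons. So bisection finds these intervals in $O(J)$ operations. Place them in $2b$ slots, choose a slot uniformly, and fail if it is empty. Otherwise draw a uniform point from its interval, and fail unless the point lies in $F_i(y)$. This multiplies each $w_A$ by $(2b)^d$. Likewise, $p_*$ can be replaced by a lower bound within distance one of it, found by bisection, which affects only constants.
\end{remark}

\begin{remark}\label{rem:models}
By \eqref{eq:trial}, $W$ times the indicator that a trial succeeds is an unbiased estimator of the marginal likelihood $\mathcal I$, with bounded relative variance. We can also merge the tables of finitely many models, multiplying each $W_A$ by the prior probability of its model. This gives a constant-cost sampler for the joint posterior of the model and its parameter.
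\end{remark}

\section{Big data Bayesian inference with independent observations}

Let $\pi_0$ be the prior density and let $\Psi(\xi)=-\log\pi_0(\xi)-\sum_{j=1}^n\ell(\xi,x^j)$.

\begin{assumption}\label{ass:iid}
The data lie in a cube $\mathcal X\subset\R^r$ of side at most $G$, where $G\ge1$. For each $|\alpha|\ge1$, the derivatives $\partial^\alpha\ell$ in the variables $(\xi,x)$, and the derivatives $\partial^\alpha\log\pi_0$, are bounded by $C_\alpha G^{C_\alpha}$ on $\Xi\times\mathcal X$.
\end{assumption}

For a fixed cube $\mathcal X$, this says only that $\ell$ and $\log\pi_0$ are infinitely differentiable. The parameter $G$ allows the range of the data to grow with $n$.

\begin{theorem}\label{thm:iid}
Under Assumption~\ref{ass:iid}, for every $\varepsilon>0$ there is a constant-cost sampler with pre-processing cost $O(n+G^Cn^\varepsilon)$. The constants depend only on $d$, $r$, $\varepsilon$ and $(C_\alpha)$. In particular, if $G=n^{o(1)}$, then $k$ exact independent draws have expected total cost $O(n+k)$.
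\end{theorem}

\begin{proof}
Choose $s\ge2$ with $3(d+r)/s<\varepsilon$. Assumption~\ref{ass:basic} holds with $B=O(nG^C)$ and $T=O(n)$. Take $\delta=n^{-2}$. Theorem~\ref{thm:main} then gives a constant-cost sampler from $O(G^Cn^{3d/s})$ values of $\Psi$ with error at most $\eta_0$.

To obtain these values, divide $\mathcal X$ into equal cubes and interpolate $\ell(\xi,\cdot)$ on each, with $s$ nodes per axis. By \eqref{eq:interp} in dimension $r$, we need $O(G^Cn^{3r/s})$ cubes for the error to be at most $\eta_0/n$, uniformly in $\xi$. Let $y_i$ be the nodes and $\phi_i$ the Lagrange polynomials, extended by zero outside their cubes. Then
\[
\Big|\sum_{j=1}^n\ell(\xi,x^j)-\sum_i\omega_i\,\ell(\xi,y_i)\Big|\le\eta_0,\qquad\text{where }\omega_i=\sum_{j=1}^n\phi_i(x^j).
\]
The weights $\omega_i$ do not depend on $\xi$. Each observation contributes to only $s^r$ of them, so one pass of $O(n)$ operations computes them all. Each required value of $\Psi$ then costs $O(G^Cn^{3r/s})$. All work other than that pass therefore costs $O(G^Cn^\varepsilon)$.
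\end{proof}

\section{Big data Bayesian inference with dependent observations}

We now suppose that
\begin{equation}\label{eq:chain}
e^{-\Psi(\xi)}=\int_{\mathcal Z^n}e^{S(\xi,z)}\,dz,\qquad S(\xi,z)=\sum_{t=1}^n\ell_t(\xi,z_{t-1},z_t).
\end{equation}
Here $\ell_t$ is the log transition density plus the log density of $x^t$ given $z_t$. The term $\ell_1$ does not depend on $z_0$, and includes $\log\pi_0$. When $\mathcal Z$ is finite, the integral is a sum.

Let $(Z_1,\dots,Z_n)$ have density proportional to $e^{S(\xi,\cdot)}$. This is the law of the hidden states given $\xi$ and the data, and it is an inhomogeneous Markov chain. We say that it has \emph{memory at most} $\tau\ge1$ if
\begin{equation}\label{eq:memory}
|\Cov(f(Z_t),g(Z_{t+1}))|\le e^{-1/\tau}\sqrt{\Var f(Z_t)\,\Var g(Z_{t+1})}
\end{equation}
for all $\xi$, all $t<n$ and all square-integrable $f,g$.

\subsection{Main idea}

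The function $\Psi$ is no longer a sum of simple terms. Nevertheless, short memory keeps all its derivatives linear in $n$. The following is a version, for fixed data, of the cumulant argument of \citet{BRR}.

\begin{lemma}\label{lem:cum}
Suppose that \eqref{eq:memory} holds and that \eqref{eq:chain} may be differentiated $s$ times under the integral. Suppose also that $\|\partial_\xi^\beta\ell_t(\xi,Z_{t-1},Z_t)\|_{2s}\le M^{|\beta|}$ for all $\xi$, $t$ and $1\le|\beta|\le s$. Then
\[
|\partial^\alpha\Psi|\le3n\,(2s^4\tau M)^{|\alpha|},\qquad1\le|\alpha|\le s .
\]
\end{lemma}

\begin{proof}
Let $a=|\alpha|$. We have $\Psi(\xi)-\Psi(\xi+h)=\log\E\exp\{S(\xi+h,Z)-S(\xi,Z)\}$. Comparing Taylor coefficients in $h$ gives
\[
-\partial^\alpha\Psi=\sum\cum(\partial^{\beta_1}S,\dots,\partial^{\beta_p}S).
\]
Here $\cum$ is the joint cumulant, and the sum is over the partitions of the $a$ differentiations into non-empty groups $\beta_1,\dots,\beta_p$. There are at most $s^a$ such partitions. By multilinearity, each summand equals
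\[
M^a\sum_{t_1,\dots,t_p}\cum(Y_1,\dots,Y_p),\qquad Y_i=M^{-|\beta_i|}\partial^{\beta_i}\ell_{t_i} .
\]
By H\"older's inequality, the product of any subset of the $Y_i$ has $L^2$ norm at most one.

Sort the times $t_i$, and let $g$ be the largest gap between consecutive ones, with $g=0$ if $p=1$. Suppose $g\ge1$, and split the variables into those before and those after this gap. By the Markov property and \eqref{eq:memory}, a product of variables from the first group and a product from the second have covariance at most $e^{-(g-1)/\tau}$ in absolute value. Now recall that
\[
\cum(Y_1,\dots,Y_p)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{V\in\mathcal P}\E\prod_{i\in V}Y_i ,
\]
where $\mathcal P$ runs over partitions of $\{1,\dots,p\}$. Replacing the second group by an independent copy makes the cumulant zero. It changes each moment by at most $e^{-(g-1)/\tau}$, and all moments remain bounded by one. Since $\sum_{\mathcal P}|\mathcal P|!\le p^p$, we obtain
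\[
|\cum(Y_1,\dots,Y_p)|\le e\,p^pe^{-g/\tau}.
\]
This bound also holds when $g=0$.

The largest gap is at least $1/s$ times the sum of the gaps. Summing over the ordering, the earliest time and the gaps gives
\[
\sum_{t_1,\dots,t_p}e^{-g/\tau}\le p!\,n\,\big(1-e^{-1/(s\tau)}\big)^{-(p-1)}\le p!\,n\,(2s\tau)^{p-1}.
\]
Finally, $p!\le p^p\le s^a$. Multiplying the bounds proves the lemma.
\end{proof}

\subsection{Finite hidden Markov models}

Let $\mathcal Z$ have a fixed number of states. Write $\nu_i(\xi)>0$ for the initial probabilities, $Q_{ij}(\xi)$ for the transition probabilities, and $g_i(x\mid\xi)>0$ for the observation densities. Let $\mathcal F$ be the collection of functions $\log\pi_0$, $\log\nu_i$, $\log Q_{ij}$ and $\log g_i(x^t\mid\cdot)$ on $\Xi$.

\begin{theorem}\label{thm:hmm}
Suppose $Q_{ij}(\xi)\ge q>0$ for all $i,j,\xi$, and let $M\ge1$ satisfy $M/q\le n$.
\begin{itemize}
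\item[(a)] Fix $s\ge2$. If each $f\in\mathcal F$ is $C^s$ with $|\partial^\alpha f|\le M^{|\alpha|}$ for $1\le|\alpha|\le s$, there is a constant-cost sampler with pre-processing cost $O\big((M/q^3)^d\,n^{1+3d/s}\big)$.
\item[(b)] If $|\partial^\alpha f|\le(M|\alpha|)^{|\alpha|}$ for all $f\in\mathcal F$ and all $|\alpha|\ge1$, there is a constant-cost sampler with pre-processing cost $O\big((M/q^3)^d\,n\log^{5d}n\big)$.
\end{itemize}
The constants depend only on $d$, the number of states and, in (a), $s$.
\end{theorem}

\begin{proof}
The law $\mu$ of $(Z_t,Z_{t+1})$ has the form $\mu_{ij}=a_iQ_{ij}b_j/c$, where $a$ and $b$ are probability vectors and $c\in[q,1]$. Hence $q\,a_ib_j\le\mu_{ij}\le a_ib_j/q$. Its marginals $\mu',\mu''$ are at most $a/q$ and $b/q$, so $\mu\ge q^3\mu'\otimes\mu''$. Thus $\mu$ is a mixture, with weights $q^3$ and $1-q^3$, of the independent coupling and another coupling of the same marginals. All correlations are therefore at most $1-q^3$, and \eqref{eq:memory} holds with $\tau=q^{-3}$.

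(a) Each $\ell_t$ is a sum of at most three members of $\mathcal F$. Lemma~\ref{lem:cum} gives Assumption~\ref{ass:basic}(i) with $B=3n(6s^4\tau M)^s$. The forward algorithm evaluates $\Psi$ exactly in $T=O(n)$ operations. Apply Theorem~\ref{thm:main} with $\delta=n^{-2}$. It asks for $O((\tau M)^dn^{3d/s})$ values, and evaluating them dominates the cost.

(b) Use the sampler of (a) with $s=4d$ and with $4dM$ in place of $M$. It needs $O((\tau M)^dn^{3/4})$ values with error at most $\eta_0$. We supply these from a preliminary interpolant of higher order $s_1$, on $m_1^d$ cells. By Lemma~\ref{lem:cum}, the derivatives of $\Psi$ of order $s_1$ are at most $3n(6s_1^5\tau M)^{s_1}$. By \eqref{eq:interp} and $s_1!\ge(s_1/e)^{s_1}$, interpolation of exact values has error at most
\[
6n\big(C\,s_1^4\,\tau M/m_1\big)^{s_1},\qquad C=6ed\,2^d .
\]
This is at most $\eta_0$ for $m_1=\lceil2Cs_1^4\tau M\rceil$ and some $s_1=O(\log n)$. The preliminary interpolant uses $(s_1m_1)^d=O((\tau M)^d\log^{5d}n)$ runs of the forward algorithm. Each of its values then costs a power of $\log n$, so the remaining work is $O((\tau M)^dn)$.
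\end{proof}

The states need not have distinct observation laws. The theorem therefore covers overfitted models and label switching. With Remark~\ref{rem:models}, it also covers an unknown but bounded number of states.

\subsection{State-space models with intractable likelihood}

Now let $\mathcal Z$ be $\R^r$ or a fixed cube in $\R^r$, and suppose the integral \eqref{eq:chain} is finite. The parameter $R$ below measures the size of the data on a logarithmic scale.

\begin{assumption}\label{ass:ssm}
There are $R\ge1$ and $1\le\tau\le n$ such that, for all $\xi$ and $t$:
\begin{itemize}
\item[(i)] $|\partial^\alpha\ell_t(\xi,z,z')|\le C_\alpha\exp\{C_\alpha(R+|z|+|z'|)\}$ for every derivative of order $|\alpha|\ge1$ in $(\xi,z,z')$;
\item[(ii)] $\|Z_t\|_p\le C_0(R+\sqrt p)$ for all $p\ge1$;
\item[(iii)] the chain $(Z_t)$ has memory at most $\tau$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:ssm}
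Under Assumption~\ref{ass:ssm}, for every $\varepsilon>0$ there is a constant-cost sampler with pre-processing cost $O(n^{1+\varepsilon}\tau^de^{CR})$. The constants depend only on $d$, $r$, $\mathcal Z$, $\varepsilon$, $C_0$ and $(C_\alpha)$.
\end{theorem}

\begin{proof}
\emph{Derivatives.} Expanding the exponential and using (ii) gives $\E e^{a|Z_t|}\le C_ae^{C_aR}$ for each $a>0$. By (i), every fixed moment of every fixed derivative of $\ell_t$ is then at most $Ce^{CR}$.

To justify differentiation under the integral, let $L_b(\xi)$ be the integral \eqref{eq:chain} with each $z_t$ restricted to $\mathcal Z_b=\mathcal Z\cap[-b,b]^r$. This function is smooth. By (ii), $L_b\,e^{\Psi}\to1$ uniformly in $\xi$ as $b\to\infty$, so $e^{-\Psi}$ is bounded. The moment bounds and the Cauchy--Schwarz inequality then show that each derivative of $L_b$ converges uniformly to the corresponding differentiated integral. Lemma~\ref{lem:cum} therefore applies. For each fixed $s$, it gives Assumption~\ref{ass:basic}(i) with $B=O(n\tau^se^{CR})$.

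\emph{Evaluation.} We claim that, for each $\theta>0$, we can compute $\Psi(\xi)$ with error at most $\eta\in(0,1]$ in
\begin{equation}\label{eq:quad}
O\big(n\,e^{CR}(n/\eta)^\theta\big)
\end{equation}
operations. Put $p=\log(8n/\eta)$ and $b=eC_0(R+\sqrt p)$. If $\mathcal Z$ is a cube, we may increase $C_0$ so that $\mathcal Z_b=\mathcal Z$. By Markov's inequality and a union bound, $1-\eta/8\le L_b\,e^{\Psi}\le1$.

Let $D=\lceil4r/\theta\rceil$. Fix all states other than $z_t$ at arbitrary points of $\mathcal Z_b$. As a function of $z_t$, the integrand is $e^V$, where the derivatives of $V$ of orders $1,\dots,D$ are bounded by some $H=Ce^{C(R+b)}\ge1$. Divide $\mathcal Z_b$ into cubes of side $h\le1/H$. On each, use the product Gauss--Legendre rule with $D$ nodes per axis. This rule has positive weights and is exact for polynomials of degree less than $D$.

On a small cube, $e^V$ varies by a bounded factor and its derivatives of order $D$ are at most $CH^De^V$. By Taylor's theorem, the rule has \emph{relative} error at most $C(hH)^D$ on that cube, and hence on $\mathcal Z_b$. This is at most $\eta/(8n)$ for some $h$ of order $H^{-1}(\eta/n)^{1/D}$.

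Replace the $n$ integrals by the rule, one at a time. The weights are positive and the error bound is uniform in the other states. Each replacement therefore multiplies the total by a factor within $\eta/(8n)$ of one. The logarithm of the final sum is thus within $\eta$ of $-\Psi(\xi)$. There are $O((b/h)^r)$ nodes for each state, so the forward recursion computes the sum in
\[
O\big(n\,(bH)^{2r}(n/\eta)^{2r/D}\big)
\]
operations. Since $(bH)^{2r}\le Ce^{CR+C\sqrt p}\le Ce^{CR}(n/\eta)^{\theta/2}$, this proves \eqref{eq:quad}.

\emph{Conclusion.} We may assume $\varepsilon\le1$. Take $\theta=\varepsilon/10$ and $s\ge10d/\varepsilon$. By \eqref{eq:quad}, Assumption~\ref{ass:basic}(ii) holds with $T=Cn^2e^{CR}$. Apply Theorem~\ref{thm:main} with $\delta=T^{-2}$. It requires $O(\tau^de^{CR}n^{5d/s})$ values with error at most $\eta_0$. By \eqref{eq:quad}, each costs $O(e^{CR}n^{1+5\theta})$. Their total cost is $O(n^{1+\varepsilon}\tau^de^{CR})$, which also bounds the cost of building the table.
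\end{proof}

Conditions (ii) and (iii) concern the hidden chain given the data, so it is useful to derive them from the model. Suppose first that $\mathcal Z$ is a cube and that the ratio of the infimum to the supremum of the transition density is at least $q$. Then (ii) is trivial, and the argument in Theorem~\ref{thm:hmm} gives memory at most $q^{-3}$. The next result treats a standard class with unbounded states.

\begin{proposition}\label{prop:logconcave}
Let the hidden chain have initial law $N(0,\Sigma(\xi))$ and transition kernel $z\mapsto N(A(\xi)z,I)$ on $\R^r$. Suppose that $\log\pi_0$, $A$ and $\Sigma$ are infinitely differentiable on $\Xi$, that $\Sigma$ is positive definite, and that $A$ has operator norm at most $\rho<1$. Write $e^{-v_t(\xi,z)}$ for the density of $x^t$ given the state $z$. Suppose that, for some $R\ge1$ and all $\xi$ and $t$:
\begin{itemize}
\item[(a)] $v_t$ is convex in $z$;
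\item[(b)] $|\partial^\alpha v_t|\le C_\alpha e^{C_\alpha(R+|z|)}$ for all derivatives of order $|\alpha|\ge1$ in $(\xi,z)$;
\item[(c)] the minimiser $y_t$ of $z\mapsto|z|^2/2+v_t(\xi,z)$ satisfies $|y_t|\le R$.
\end{itemize}
Then conditions (i)--(iii) of Assumption~\ref{ass:ssm} hold, with constants and a memory $\tau$ that do not depend on $n$, $R$ or the data.
\end{proposition}

\begin{proof}
Condition (i) is immediate. We use the following facts about a random vector $X$ with density proportional to $e^{-U}$, where $\nabla^2U\succeq\kappa I$. In any dimension, $\Var F(X)\le\kappa^{-1}\E|\nabla F(X)|^2$, and hence $\Cov X\preceq\kappa^{-1}I$ \citep{BL}. In dimension $r$,
\begin{equation}\label{eq:lc}
\|X-\E X\|_p\le C\sqrt{p/\kappa},\qquad |\E X-y|\le\sqrt{r/\kappa}+|\nabla U(y)|/\kappa\quad\text{for all }y .
\end{equation}
The first inequality is Gaussian concentration \citep{Ledoux}. For the second, the mode $x_*$ is within $|\nabla U(y)|/\kappa$ of $y$, and integration by parts gives $\kappa\,\E|X-x_*|^2\le\E\langle X-x_*,\nabla U(X)\rangle=r$.

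Fix $\xi$. Put $w_{n+1}=0$ and, for $t=n,\dots,1$,
\[
u_t(z)=v_t(z)+w_{t+1}(Az),\qquad e^{-w_t(b)}=\int e^{-|z-b|^2/2-u_t(z)}\,dz .
\]
These functions are convex by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \citep[see][]{BL}. Let $\mu_t^b$ be the law with density proportional to the last integrand, and let $m_t(b)$ be its mean. For $t\ge2$, the law of $Z_t$ given $Z_{t-1}=z$ is $\mu_t^{Az}$. The Jacobian of $m_t$ is the covariance of $\mu_t^b$, which lies between $0$ and $I$. Also $\nabla w_t(b)=b-m_t(b)$. So both $m_t$ and $\nabla w_t$ are $1$-Lipschitz.

\emph{Condition (iii).} The map $(z_t)\mapsto(z_t-Az_{t-1})$, with $z_0=0$, has smallest singular value at least $1-\rho$. By (a), it follows that $-\nabla_z^2S\succeq\kappa I$ for some $\kappa>0$ independent of $n$ and the data. For bounded measurable $g$, let $F(z)=\E[g(Z_{t+1})\mid Z_t=z]$. Then
\[
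\nabla F(z)=A^\top\Cov\big(Z_{t+1},g(Z_{t+1})\mid Z_t=z\big),
\]
so $|\nabla F(z)|^2\le\Var(g(Z_{t+1})\mid Z_t=z)$. The variance inequality for the joint law gives
\[
\kappa\Var F(Z_t)\le\E\Var(g(Z_{t+1})\mid Z_t)=\Var g(Z_{t+1})-\Var F(Z_t).
\]
Bounded functions are dense in $L^2$, so all correlations in \eqref{eq:memory} are at most $(1+\kappa)^{-1/2}$.

\emph{Condition (ii).} Let $a_t=|\nabla w_t(0)|$, which equals $|m_t(0)|$ for $t\le n$. The gradient of $|z|^2/2+u_t(z)$ at $y_t$ is $A^\top\nabla w_{t+1}(Ay_t)$. Its norm is at most $\rho(a_{t+1}+R)$. By \eqref{eq:lc},
\[
a_t\le R+\sqrt r+\rho(a_{t+1}+R),\qquad a_{n+1}=0 .
\]
Hence $a_t\le CR$ for all $t$. The density of $Z_1$ has the strongly convex potential $z^\top\Sigma^{-1}z/2+u_1(z)$, whose gradient at $y_1$ is $O(R)$. So \eqref{eq:lc} gives $\|Z_1\|_p\le C(R+\sqrt p)$. For $t\ge2$, we have $|m_t(Az)|\le a_t+\rho|z|$, and \eqref{eq:lc} applied conditionally gives
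\[
\|Z_t\|_p\le\rho\|Z_{t-1}\|_p+CR+C\sqrt p .
\]
Iterating this inequality proves (ii).
\end{proof}

\section{Scaling with the memory of the hidden chain}

Theorem~\ref{thm:hmm}(b) gives pre-processing cost $n^{1+o(1)}$ if $M$ is fixed and $q=n^{-o(1)}$. We now show that the problem changes when $q$ is a negative power of $n$.

For $d\ge2$, define a two-state model $\mathcal M_d$ with uniform prior on $\Xi$. The hidden chain starts uniformly on $\{0,1\}$ and switches state with a known probability $q\le1/2$. An observation is a tuple $x=(a,b,u,u',\varrho,\sigma)$, with integers $1\le a<b\le d$, reals $u,u',\varrho\in[0,1]$, and $\sigma\in\{-1,0,1\}$. With respect to the uniform law on such tuples, the observation densities are
\[
g_0(x\mid\xi)=1,\qquad g_1(x\mid\xi)=1+\sigma h(\xi,x),\qquad
h=\tfrac14\big\{\varrho^2-(\xi_a-u)^2-(\xi_b-u')^2\big\}.
\]
Both integrate to one and take values in $[1/2,3/2]$. By Cauchy's estimates, the derivative condition of Theorem~\ref{thm:hmm}(b) holds with a constant $M$.

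\begin{theorem}\label{thm:hard}
Fix $d\ge2$. Let $N$ be sufficiently large, let $n_0=d^2N^5$, and let $n\ge n_0$ and $q=1/n_0$. Suppose that an algorithm, given any $n$ observations, returns one draw within total variation distance $1/4$ of the posterior of $\mathcal M_d$. Then one call to it and $O(n)$ further operations find a clique of size $d$, with probability at least $1/2$, in any $N$-vertex graph that has one.
\end{theorem}

\begin{proof}
Divide $[0,1]$ into $N$ equal intervals, one for each vertex $v$, with midpoints $c_v$. Each $\xi\in\Xi$ then encodes a $d$-tuple of vertices. Put $\varrho=1/(2N)$. For each $a<b$ and each ordered pair $(v,v')$ of adjacent vertices, write down a block of $N^3$ copies of $(a,b,c_v,c_{v'},\varrho,1)$. This uses at most $n_0$ observations. Complete the series to length $n$ with observations having $\sigma=0$, which do not affect the likelihood.

Let $p=d(d-1)/2$ and $\Lambda=(1+\varrho^2/4)^{N^3}$. In the block indexed by $(a,b,v,v')$, we have $h>0$ only if $\xi_a$ encodes $v$ and $\xi_b$ encodes $v'$. If $\xi$ does not encode a clique, then $h>0$ in at most $p-1$ blocks. The likelihood is then at most $\Lambda^{p-1}$.

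Now let $v_1,\dots,v_d$ form a clique, and suppose $|\xi_a-c_{v_a}|\le\varrho/(2d)$ for all $a$. These $\xi$ form a set of volume $(\varrho/d)^d$. In the $p$ blocks belonging to the clique, $h\ge(1-1/(2d^2))\varrho^2/4$. By concavity of the logarithm, the product of $g_1$ over these blocks is at least $\Lambda^{p-1/4}$. Consider the event that, before the padding begins, the hidden chain is in state $1$ on exactly these blocks. Its prior probability is at least $\frac12q^{2p}(1-q)^{n_0}\ge q^{2p}/8$.

The posterior odds that $\xi$ encodes a clique are therefore at least
\[
\tfrac18\,(\varrho/d)^d\,q^{2p}\,\Lambda^{3/4}.
\]
Here $\log\Lambda\sim N/16$, while the other factors are fixed powers of $N$. So the posterior probability exceeds $3/4$ for large $N$. The output of the algorithm then encodes a clique with probability at least $1/2$.
\end{proof}

Suppose that, for some $\gamma\in(0,1]$ and $c\ge1$, every model $\mathcal M_d$ could be sampled in time $O(n^c)$ whenever $q\ge n^{-\gamma}$. Taking $n=\lceil n_0^{1/\gamma}\rceil$, we would find cliques of every fixed size in time $O(N^{5c/\gamma})$. Similarly, a bound $O(n^cq^{-o(d)})$ would give time $N^{o(d)}$. Either would contradict the exponential time hypothesis \citep{CHKX}, taken for randomised algorithms in the cost model at hand. Under that hypothesis, the exponent of $1/q$ in Theorem~\ref{thm:hmm} has the correct order in $d$.

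\section{Examples}

\subsection{Stochastic volatility and count series}

Let $(Z_t)$ be a priori a stationary Gaussian autoregression with coefficient $\phi$ and unit innovations. Let $x^t$ given $Z_t$ be $N(0,e^{\mu+\sigma Z_t})$. Give $\xi=(\mu,\phi,\sigma)$ a smooth positive prior density on a compact box in $\R\times(-1,1)\times(0,\infty)$. Up to a constant,
\[
v_t(\xi,z)=\tfrac12(\mu+\sigma z)+\tfrac12(x^t)^2e^{-\mu-\sigma z},
\]
which is convex in $z$. The minimiser in Proposition~\ref{prop:logconcave}(c) solves
\[
y+\tfrac\sigma2=\tfrac\sigma2(x^t)^2e^{-\mu-\sigma y}.
\]
So $y\ge-\sigma/2$, and $y>0$ implies $e^{\mu+\sigma y}<(x^t)^2$. The proposition therefore applies with $R=C\log(2+\max_t|x^t|)$. By Theorem~\ref{thm:ssm}, $k$ exact independent draws have expected total cost
\[
O\big(n^{1+\varepsilon}(2+\max_t|x^t|)^C+k\big),
\]
where $C$ depends on $\varepsilon$. If the observations are identically distributed with all moments finite, then $\max_t|x^t|\le n^{o(1)}$ almost surely, by the Borel--Cantelli lemma. This covers data from the model itself. The cost is then $O(n^{1+\varepsilon}+k)$ for any $\varepsilon>0$.

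The same conclusion holds if $x^t$ is Poisson with mean $e^{\mu+\sigma Z_t}$. In that case $y=\sigma(x^t-e^{\mu+\sigma y})$. So $y\ge-\sigma e^\mu$, and $y>0$ implies $e^{\mu+\sigma y}<x^t$.

\subsection{A non-identifiable logistic regression}

\citet[Section 6.5]{BFR} consider binary responses with log-odds $(\xi_1+\xi_2^2)x^j$ and a standard normal prior on $\R^2$. The posterior concentrates along a parabola. Suppose that $|x^j|\le\log n$. Suppose also that the likelihood, as a function of $\xi_1+\xi_2^2$, attains its maximum in a known fixed interval $[-a,a]$. We show that $k$ exact draws cost $O(n+k)$, with the prior left untruncated.

Put $b=\sqrt{10\log n}$, and take $n$ large enough that $b\ge a$. After rescaling $[-b,b]^2$ to $\Xi$, Assumption~\ref{ass:iid} holds with $G=O(\log n)$. So Theorem~\ref{thm:iid} builds a table for this box in $O(n)$ operations. We express its masses in the original coordinates.

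The likelihood is maximised at some point $(\xi_1,0)$ with $|\xi_1|\le a$, and there $\Psi\ge p_*-1$. Hence, on all of $\R^2$,
\[
e^{-\Psi(\xi)}\le e^{a^2/2+1-p_*}e^{-|\xi|^2/2}.
\]
Add one entry to the table, namely this envelope restricted to $\{|\xi|>b\}$. It can be sampled in polar coordinates. Reject its proposals if they fall in the box, and decide the others by evaluating $\Psi$ exactly. The new entry has mass $O(e^{-p_*}n^{-5})$. Since $B$ is $n$ times a power of $\log n$, \eqref{eq:mass} shows that it is chosen with probability $O(n^{-2})$. The draws remain exact and their expected cost remains $O(1)$.

\subsection{Spatial Gaussian processes}

Theorem~\ref{thm:main} does not need a Markov structure. Let $x\sim N(0,\Gamma(\xi))$, where $\Gamma$ is a Mat\'ern covariance of fixed smoothness $\nu$ at $n$ arbitrary sites in $\R^r$, plus a nugget. Let the variance $\sigma^2$, the inverse range $\kappa$ and the nugget have a smooth positive prior on a compact box in $(0,\infty)^3$. For $r\le3$ and sites in a bounded region, the first two parameters cannot be estimated consistently \citep{Zhang}.

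The spectral density is proportional to $\sigma^2\kappa^{2\nu}(\kappa^2+|\omega|^2)^{-\nu-r/2}$. Each of its parameter derivatives is bounded by a constant multiple of itself. So the matrices $\Gamma^{-1/2}(\partial^\beta\Gamma)\Gamma^{-1/2}$ have bounded operator norm. A derivative of the log-likelihood is a finite combination of traces of products of these matrices and of their quadratic forms at $\Gamma^{-1/2}x$. Thus $B=O(n+|x|^2)$ for every fixed $s$, and $T=O(n^3)$. If $|x|\le n$, Theorem~\ref{thm:main} with $\delta=n^{-6}$ gives a constant-cost sampler after $O(n^\varepsilon)$ Cholesky factorisations, for any $\varepsilon>0$.

\section{Discussion}

In fixed dimension, super-efficiency follows from smoothness of the log-likelihood, whatever the shape of the posterior. Independence and forgetting serve to keep the derivatives of order $n$, and the chain structure makes a single evaluation nearly linear in cost. Theorem~\ref{thm:hard} shows that, with long memory, a model with very simple densities can have a posterior that encodes a hard combinatorial problem.

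These results have clear limits. The constants come partly from quantifier elimination. They grow rapidly with $d$, $r$ and $1/\varepsilon$, and we do not claim that the sampler competes with MCMC at practical sample sizes. Like Zig-Zag, it requires computable bounds on derivatives. It samples the parameter, and a full hidden path would of course take order $n$ operations to write down. The data must also be retained, although a draw consults them only with probability $O(\delta)$.

Two questions seem especially worthwhile. The first is whether the pieces of Lemma~\ref{lem:pieces} can be replaced by a numerical construction with moderate constants. The second concerns overfitted hidden Markov models whose prior charges all transition matrices, which our upper bounds do not cover. Theorem~\ref{thm:hard} indicates an obstruction for the worst data. It leaves open whether nearly linear pre-processing suffices, with high probability, for data generated by an ergodic hidden Markov model.

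\end{document}
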